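\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\lv}{\underline{v}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assB}{Assumption (B)}
\newtheorem*{assD}{Assumption (D)}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Periodic-Review Inventory Systems with Setup Costs, Shared Storage, and Bounded Demand Densities:\\ An Optimality Gap Independent of the Number of Commodities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $n$ commodities that have individual setup costs and share a storage facility of capacity $W$. Inventory levels are continuous, lead times are zero, and unmet demand is backordered or lost. Demands are observed, may be nonstationary, and are independent given an observed finite-state environment. We assume that the data of the commodities are on a common scale, that shortage costs exceed unit ordering costs, and that demands have uniformly bounded densities. We construct a policy that takes its ordering times from $n$ single-commodity problems with priced storage and, in each period, multiplies all requests for space by one factor. For each finite horizon, and for each discounted infinite horizon, its total loss is bounded independently of $n$ and $W$. If large demands have probability bounded away from zero, the loss per period is also bounded independently of the horizon and the discount factor, and the relative loss is $O(1/n)$. Examples show that, relative to the Lagrangian lower bound, the constant order is sharp. That gap can be of order $\sqrt W$ without densities, and of order at least $W^{1/3}$ per period without large demands.
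\end{abstract}

\section{Introduction}

For a single commodity with a setup cost, the optimality of $(s,S)$ policies goes back to Scarf~\cite{scarf}. Feinberg and Kraemer~\cite{FK} describe when this structure holds under bounded storage. They also study continuity of values by comparing the problems with and without setup costs. In applications, however, a storage bound usually applies to many commodities together. Without setup costs, such systems were analyzed by Ignall and Veinott~\cite{IV} and Beyer et al.~\cite{BSS}. With setup costs and deterministic demand, orders have to be staggered; see Anily~\cite{anily} and Gallego et al.~\cite{GQS}. For random demand, Zhao et al.~\cite{zhao} optimize $(r,Q)$ policies together with an allocation of the space. The exact dynamic program has one dimension for each commodity.

This paper asks how much is lost by solving single-commodity problems instead. The system is a weakly coupled Markov decision process (MDP). If the storage constraint is imposed only in expectation, Lagrange multipliers separate the commodities and give a lower bound on the optimal cost~\cite{whittle,AM}. The space used by the separated commodities fluctuates by an amount of order $\sqrt n$, which suggests a loss of the same order. For heterogeneous finite-state components and average rewards, Zhang et al.~\cite{ZHW} prove an $O(\sqrt n)$ bound on the total loss per period. Smaller gaps are known for identical finite-state components, as in Gast et al.~\cite{GGY} and Hong et al.~\cite{HZ}, and for finite horizons under a nondegeneracy condition on the relaxed solution, as in Brown and Zhang~\cite{BZ2}. These results do not cover the present model. Miao et al.~\cite{MJC} use a Lagrangian mixture of $(s,S)$ policies in a different system, where stores share a stock that is not replenished.

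The main result, Theorem~\ref{thm:main}, bounds the loss of the whole system independently of the number of commodities and of the capacity. It requires common bounds on the data, shortage costs above unit costs, and bounded demand densities. The commodities may all be different, and nothing is assumed about the relaxed solution. When large demands have probability bounded away from zero, the bound per period is also uniform in the horizon and the discount factor. We know of no earlier bound independent of $n$ for periodic-review systems with setup costs and shared storage. Theorem~\ref{thm:lower} shows that the two conditions on demand cannot simply be dropped.

The proof has two parts. First, we keep the setup times of the relaxed solution and alter only the order quantities. A correction of order $\sqrt n$, spread over order $n$ orders, then has bounded cost. Second, we show that corrections are not amplified, although each one stays in storage and must be offset later. Positive and negative corrections cancel when the space that they affect is reassigned. Following a simulated copy of the relaxed system is an idea of Hong et al.~\cite{FTVA}. Small corrections with second-order cost appear in Jasin~\cite{jasin}, and multipliers that depend on a common signal appear in Brown and Zhang~\cite{BZ1}. The cancellation argument resembles Doeblin's coupling for renewal processes.

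Section~\ref{sec:model} describes the model and the policy and states the results. Section~\ref{sec:eq} solves the relaxed problem, Section~\ref{sec:main} proves the bounds on the loss, and Section~\ref{sec:ex} gives the examples.

\section{Model Description and Main Results}\label{sec:model}

Let $x^+:=\max\{x,0\}$, $x^-:=\max\{-x,0\}$, and $\|X\|:=(\EE X^2)^{1/2}$. Each commodity $i=1,\dots,n$ is measured in units of storage volume. The data are:
\begin{enumerate}
\item a horizon $N\in\{1,2,\dots,+\infty\}$ and a discount factor $\alpha\in(0,1]$, with $\alpha<1$ if $N=+\infty$;
\item setup costs $K_i$, unit costs $c_i$, and holding/shortage cost functions $h_{i,t}:\RR\to[0,+\infty)$;
\item rules $T_i(x):=x$ for commodities with backorders and $T_i(x):=x^+$ for those with lost sales;
\item a capacity $W>0$ and initial levels $x_{i,0}$, nonnegative under lost sales, with $\sum_i x_{i,0}^+\le W$;
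\item an uncontrolled environment $Z=(Z_0,Z_1,\dots)$, which is any process with finitely many states, with histories $Z^t:=(Z_0,\dots,Z_t)$;
\item nonnegative demands $D_{i,t}$, $t\ge1$, which are independent given $Z$, and such that the conditional law of $D_{i,t}$ depends on $Z$ only through $Z^t$.
\end{enumerate}
A constant environment gives independent demands. In general, the environment allows correlation across commodities and over time.

Let $U_1,\dots,U_n$ be independent uniform random variables, independent of the above, which serve for randomization. The information $\HH_t$ at time $t$ is generated by these variables, $Z^t$, and all demands up to time $t$. A policy $\pi$ chooses $\HH_t$-measurable levels $y_{i,t}\ge x_{i,t}$ for $0\le t<N$ such that
\begin{equation}\label{eq:dyn}
\sum_i y_{i,t}^+\le W,\qquad x_{i,t+1}=T_i(y_{i,t}-D_{i,t+1}).
\end{equation}
Its cost is
\[
v^\pi:=\EE\sum_{t<N}\alpha^t\sum_i\Big[K_i\one{y_{i,t}>x_{i,t}}+c_i(y_{i,t}-x_{i,t})+h_{i,t}(y_{i,t}-D_{i,t+1})\Big],
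\]
and $v:=\inf_\pi v^\pi$. For one commodity with backorders and stationary data, this is the model (BS) of~\cite{FK}. Under lost sales we apply $h_{i,t}$ before truncation, so that lost demand is penalized.

\begin{assB}
There is $\Gamma\ge1$ such that, for all $i$ and $t$,
\begin{enumerate}
\item $1/\Gamma\le K_i\le\Gamma$, $\;0\le c_i\le\Gamma$, and $x_{i,0}\le\Gamma$;
\item $h_{i,t}$ is convex and $\Gamma$-Lipschitz, $h_{i,t}(0)=0$, and $h_{i,t}(x)\ge x^+/\Gamma+(c_i+1/\Gamma)x^-$;
\item $\EE[D_{i,t}\mid Z]\le\Gamma$ and $\PP(D_{i,t}\ge1/\Gamma\mid Z)\ge1/\Gamma$.
\end{enumerate}
\end{assB}

\begin{assD}
Given $Z$, each demand has a density bounded by $\Gamma$.
\end{assD}

Relations between random variables are understood almost surely. We use the constants
\[
m:=8\Gamma^3,\qquad L:=10\Gamma^5,\qquad \kappa:=\frac1{\Gamma^2L},\qquad \eta:=\frac\kappa m,\qquad \bar\lambda:=2\Gamma L .
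\]

We next separate the commodities. Let $Y:=\max\{W,m\}$. A \emph{plan} $\sigma$ for commodity $i$ is an adapted sequence $(b_t,y_t)\in\{0,1\}\times\RR$ with $x_t\le y_t\le Y$, and with $y_t=x_t$ when $b_t=0$. Here $x_0=x_{i,0}$ and $x_{t+1}=T_i(y_t-D_{i,t+1})$. Its cost $J_i(\sigma)$ is the $i$th part of $v^\pi$, with the setup cost $K_ib_t$. Its expected use of space is $u_{i,t}:=\EE[y_t^+\mid Z^t]$. A plan is \emph{local} if it depends only on $U_i$, the environment, and the demands for commodity $i$. For a local plan, $\EE[y_t^+\mid Z]=u_{i,t}$. The relaxed value is
\[
\lv:=\inf\Big\{\sum_iJ_i(\sigma_i):\ \sum_iu_{i,t}\le W\text{ for all }t<N\Big\}.
\]
Every policy defines plans that satisfy these constraints, so $\lv\le v$.

\emph{Prices} are functions $\lambda_t=\lambda_t(Z^t)$ with values in $[0,\bar\lambda]$. Set
\[
J_i^\lambda(\sigma):=J_i(\sigma)+\EE\sum_{t<N}\alpha^t\lambda_ty_t^+ .
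\]
Minimizing $J_i^\lambda$ is a single-commodity problem with bounded storage.

\begin{definition}
Prices $\lambda$ and local plans $\sigma_1,\dots,\sigma_n$ form an \emph{equilibrium} if each $\sigma_i$ minimizes $J_i^\lambda$ over all plans, and $\sum_iu_{i,t}\le W$ for each $t$, with equality on $\{\lambda_t>0\}$.
\end{definition}

An $(s_t,S_t)$ policy orders up to $S_t$ when $x_t<s_t$ and does not order otherwise.

\begin{theorem}\label{thm:eq}
Let Assumption (B) hold.
\begin{enumerate}
\item An equilibrium exists, and every equilibrium satisfies $\sum_iJ_i(\sigma_i)=\lv$.
\item If $N<+\infty$ and Assumption (D) holds, there is an equilibrium in which each commodity with backorders follows an $(s_t,S_t)$ policy drawn at random at time $0$. The thresholds of the drawn policy depend only on $t$ and $Z^t$.
\end{enumerate}
\end{theorem}

Equilibrium plans generally violate~\eqref{eq:dyn}. The following policy repairs them with one number per period.

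\begin{definition}[Rationing policy]\label{def:pol}
Fix an equilibrium. Simulate each plan $\sigma_i$ with the observed environment and demands, and denote its trajectory by $(\hat x_{i,t},b_{i,t},\hat y_{i,t})$. Given the actual levels $x_{i,t}$, define the requests for space, their total, and the free space by
\[
r_{i,t}:=b_{i,t}(\hat y_{i,t}-x_{i,t}^+),\qquad R_t:=\sum_ir_{i,t},\qquad F_t:=W-\sum_ix_{i,t}^+ .
\]
Let $\theta_t:=\min\{F_t/R_t,\ 1+\eta\one{\lambda_t>0}\}$, with $\theta_t:=1$ if $R_t=0$. The \emph{rationing policy} chooses
\[
y_{i,t}:=x_{i,t}^++\theta_tr_{i,t}\quad\text{if }b_{i,t}=1,\qquad\qquad y_{i,t}:=x_{i,t}\quad\text{if }b_{i,t}=0 .
\]
\end{definition}

Thus requests are reduced when they do not fit. They are enlarged when space with a positive price would otherwise stay empty.

\begin{theorem}\label{thm:main}
Let Assumption (B) hold, and let $q\in[0,1]$ satisfy $\PP(D_{i,t}\ge m\mid Z)\ge q$ for all $i$ and $t$. Set $\mu_t:=\min\{t+1,1/q\}$, where $1/0:=+\infty$, and $C:=2\cdot10^7\,\Gamma^{24}$. For every equilibrium, the rationing policy $\pi$ satisfies~\eqref{eq:dyn} and
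\begin{equation}\label{eq:sqrt}
v^\pi\le\lv+C\sqrt W\sum_{t<N}\alpha^t\mu_t .
\end{equation}
If Assumption (D) also holds, then
\begin{equation}\label{eq:main}
\lv\le v\le v^\pi\le\lv+C\sum_{t<N}\alpha^t\mu_t^2 .
\end{equation}
\end{theorem}

The choice $q=0$ is always allowed, so bounded demands are included.

\begin{corollary}\label{cor}
Under Assumptions (B) and (D), the following statements hold for all $n$, $W$, and $N$.
\begin{enumerate}
\item If $\alpha<1$, then $v^\pi-v\le2C/(1-\alpha)^3$.
\item If $q>0$, then $v^\pi-v\le Cq^{-2}\sum_{t<N}\alpha^t$ and $v^\pi\le\big(1+4\Gamma^2C/(q^2n)\big)v$.
\end{enumerate}
\end{corollary}

The last theorem bounds $v-\lv$ from below. It therefore limits what any policy can achieve relative to $\lv$.

\begin{theorem}\label{thm:lower}
There are $\delta>0$ and three families of problems with the properties below. In each family $\alpha=1$, sales are lost, demands are independent, Assumption (B) holds with a fixed $\Gamma$, and $W\to+\infty$ in proportion to $n$.
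\begin{enumerate}
\item Assumption (D) holds, $q>0$ is fixed, $N=2$, and $v-\lv\ge\delta$.
\item Some demands have an atom, $q>0$ is fixed, $N=2$, and $v-\lv\ge\delta\sqrt W$.
\item Assumption (D) holds, demands are bounded, and $v-\lv\ge\delta NW^{1/3}$ for all finite $N\ge W$.
\end{enumerate}
\end{theorem}

Statements 1 and 2 show that~\eqref{eq:main} and~\eqref{eq:sqrt} have the correct order in $W$. Statement 3 shows that, when $q=0$, the gap per period need not be bounded uniformly in both $W$ and $N$. We do not determine its worst-case order in that case. We have not optimized $C$, and we do not address bounded order sizes or the complexity of computing an equilibrium.

\section{Proof of Theorem~\ref{thm:eq}}\label{sec:eq}

Fix prices and a commodity, and omit the index $i$. Collecting the purchase costs by period gives
\begin{equation}\label{eq:J}
J^\lambda(\sigma)=-cx_0+\EE\sum_{t<N}\alpha^t\big[Kb_t+\varphi_t(y_t)\big],
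\end{equation}
where
\[
\varphi_t(y):=cy+\lambda_ty^++\EE\big[h_t(y-D_{t+1})-\alpha c\one{t+1<N}T(y-D_{t+1})\mid Z^t\big].
\]

Consider a plan with trajectory $(\hat x_t,b_t,\hat y_t)$, and fix a period $t$. Let $\mathbf S_u:=D_{t+1}+\dots+D_u$, with $\mathbf S_t:=0$. Let $\tau$ be the first $u>t$ with $b_u=1$, or $N$ if there is none. Let $\rho$ be the first $u>t$ with $\mathbf S_u\ge9\Gamma^3$. The expected wait for a demand of size at least $1/\Gamma$ is at most $\Gamma$. Hence
\begin{equation}\label{eq:rho}
\EE[\rho-t\mid\HH_t]\le\Gamma\lceil9\Gamma^4\rceil\le L .
\end{equation}
Let $\xi$ be $\HH_t$-measurable and vanish on $\{b_t=0\}$. The \emph{shift by $\xi$ at time $t$} replaces $\hat y_u$ with $T(\hat y_t+\xi-\mathbf S_u)$ for $t\le u<\tau$. It keeps all other post-order levels and all setups.

\begin{lemma}\label{lem:shape}
Under Assumption (B), a plan that minimizes $J^\lambda$ has the following properties for each $t$.
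\begin{enumerate}
\item $-\Gamma^2\le\hat y_t\le7\Gamma^3$, and $\hat y_t\ge0$ if $b_t=1$.
\item A shift by $\xi\le1$ at time $t$ changes no level $\hat y_u$ with $u\ge\rho$.
\item If $b_t=1$, then $\hat y_t-\hat x_t\ge\kappa$.
\item If $\lambda_t=\bar\lambda$, then $\hat y_t^+=\hat x_t^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Statements 1, 3, and 4 we modify the plan on the event where the statement fails. The modification strictly lowers $J^\lambda$ if this event has positive probability.

\emph{Statement 1.} For $y\ge4\Gamma^3$, Markov's inequality gives $\PP(D_{t+1}\ge y\mid\HH_t)\le1/(4\Gamma^2)$. The slope of $\EE[h_t(y-D_{t+1})\mid\HH_t]$ on this half-line is therefore at least $1/(2\Gamma)$. Take the first $t$ with $\PP(\hat y_t>7\Gamma^3)>0$. On this event $\hat x_t<\hat y_t$. Order only up to
\[
y':=\max\{\hat x_t,\hat y_t-3\Gamma^2\}\ge4\Gamma^3,
\]
and omit the setup if $y'=\hat x_t$. If $t+1<N$, return to $\hat y_{t+1}$ in the next period, with at most one extra setup. Purchase costs and storage charges do not increase. The expected value of $h_t$ falls by at least $(\hat y_t-y')/(2\Gamma)>0$. The extra setup is paid for either by the omitted setup or by a saving of $3\Gamma/2>K$.

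The lower bounds need proof only under backorders. Suppose that $\hat y_t<0$, and that $b_t=1$ or $\hat y_t<-\Gamma^2$. Order up to $0$ at time $t$. Afterward keep the setups and choose $y_u':=\max\{x_u',\hat y_u\}$. The difference $y'_u-\hat y_u$ is nonnegative and nonincreasing, and $y_u'\le0$ as long as it is positive. So no later cost increases. At time $t$ the saving is at least $|\hat y_t|/\Gamma-K(1-b_t)>0$.

\emph{Statement 2.} Suppose that $\rho\le u<\tau$. Under backorders, $\hat y_u\le7\Gamma^3-9\Gamma^3<-\Gamma^2$, which is impossible. Under lost sales, both the original and the shifted levels equal $0$.

\emph{Statements 3 and 4.} A shift with $\hat x_t-\hat y_t\le\xi\le0$ is a plan. It only postpones or cancels purchases, and it increases no storage charge. By Statement 2 and~\eqref{eq:rho}, it increases $J^\lambda$ by at most
\[
\alpha^t\,\EE\big[\Gamma L|\xi|-\lambda_t\big(\hat y_t^+-(\hat y_t+\xi)^+\big)\big].
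\]
Where Statement 3 fails, take $\xi:=\hat x_t-\hat y_t$ and omit the setup. This is an improvement because $\Gamma L|\xi|<1/\Gamma\le K$. Where Statement 4 fails, take $\xi:=\hat x_t^+-\hat y_t$. This is an improvement because $\bar\lambda>\Gamma L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Let $\mathcal P_i$ be the set of laws of $(Z,D_i,b,y)$ generated by plans for commodity $i$. Each such law satisfies the following conditions:
\begin{enumerate}
\item[(a)] $(Z,D_i)$ has its prescribed law;
\item[(b)] $x_t\le y_t\le Y$ and $(1-b_t)(y_t-x_t)=0$ for all $t$;
\item[(c)] $\EE[f\,g(Z_{t+1},D_{i,t+1})]=\EE\big[f\,\EE[g(Z_{t+1},D_{i,t+1})\mid Z^t]\big]$ for all bounded continuous $g$ and all bounded continuous functions $f$ of the coordinates up to time $t$.
\end{enumerate}
Conversely, a law with these properties is generated by the local plan that uses $U_i$ to sample $(b_t,y_t)$ from its conditional law given the preceding coordinates.

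Conditions (a)--(c) are preserved by mixtures and weak limits. Also, $|y_t|\le Y+|x_0|+\sum_{s\le t}D_{i,s}$. This bound has a fixed law, and its mean grows at most linearly in $t$. It gives tightness and uniform integrability. Hence $\mathcal P_i$ is convex and weakly compact, and $J_i^\lambda$ is continuous on it. The set of prices is convex and compact in the product topology. The function
\[
\sum_iJ_i^\lambda(\sigma_i)-W\sum_{t<N}\alpha^t\EE\lambda_t=\sum_iJ_i(\sigma_i)+\sum_{t<N}\alpha^t\,\EE\Big[\lambda_t\Big(\sum_iu_{i,t}-W\Big)\Big]
\]
is affine and continuous in the vector of laws, and also in $\lambda$. Such a function on a product of two compact convex sets has a saddle point~\cite{sion}. Realize its laws by local plans $\sigma_i$.

Each $\sigma_i$ minimizes $J_i^\lambda$. Moreover, $\lambda_t=0$ where $\sum_iu_{i,t}<W$, and $\lambda_t=\bar\lambda$ where $\sum_iu_{i,t}>W$. On the latter event, Lemma~\ref{lem:shape}(4) gives $\sum_iu_{i,t}=\sum_i\EE[\hat x_{i,t}^+\mid Z]$. This is at most $W$ if $t=0$, and at most $\sum_iu_{i,t-1}$ otherwise. By induction, the event is null. So the saddle point is an equilibrium.

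For any equilibrium and any plans $\sigma_i'$ that are feasible in the relaxed problem,
\[
\sum_iJ_i(\sigma_i')\ge\sum_iJ_i^\lambda(\sigma_i')-W\sum_{t<N}\alpha^t\EE\lambda_t\ge\sum_iJ_i^\lambda(\sigma_i)-W\sum_{t<N}\alpha^t\EE\lambda_t=\sum_iJ_i(\sigma_i).
\]
This proves Statement 1.

Statement 2 uses Scarf's argument, with an environment as in Sethi and Cheng~\cite{SC}. Under backorders, $\varphi_t$ is convex and Lipschitz, with slope at most $-1/\Gamma$ on $(-\infty,0)$. Let $V_N:=0$ and, for $x,y\le Y$,
\[
G_t(y):=\varphi_t(y)+\alpha\EE[V_{t+1}(y-D_{t+1})\mid Z^t],\qquad V_t(x):=\min_{x\le y\le Y}\{K\one{y>x}+G_t(y)\}.
\]
If $G_t$ is $K$-convex, then so is $V_t$ \cite[Lemma 4.2]{FK}. Backward induction shows that both functions are Lipschitz and $K$-convex, that $G_t$ has slope at most $-1/\Gamma$ on $(-\infty,0)$, and that $V_t$ is nonincreasing there. Let $S_t$ minimize $G_t$, and let $s_t$ be the least $x$ with $G_t(x)\le K+G_t(S_t)$. Then $s_t\ge-\Gamma^2$. By $K$-convexity, $G_t(x)\le K+G_t(y)$ for $s_t\le x\le y\le Y$. So this $(s_t,S_t)$ policy minimizes~\eqref{eq:J}.

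Parametrize such policies by a feasible first decision for each value of $Z_0$, and by thresholds $-\Gamma^2\le s_t\le S_t\le Y$ for each $t\ge1$ and each value of $Z^t$. The parameter set is compact. By Assumption (D), $x_t\ne s_t$ almost surely for $t\ge1$, so the law depends continuously on the parameters. The mixtures of these laws thus form a compact convex subset of $\mathcal P_i$ that contains a minimizer of $J_i^\lambda$ for every $\lambda$. Repeat the saddle-point argument with this subset. Since $x_0$ is fixed, the resulting first decision also has the $(s_0,S_0)$ form.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{sec:main}

Throughout this section Assumption (B) holds and an equilibrium is fixed. Let $\xi_{i,t}:=(\theta_t-1)r_{i,t}$.

\begin{lemma}\label{lem:feas}
The rationing policy is feasible. It satisfies $0\le r_{i,t}\le\hat y_{i,t}^+$, $\;-r_{i,t}\le\xi_{i,t}\le\kappa$, and $y_{i,t}\le m$. The levels of commodity $i$ are obtained from $\sigma_i$ by shifting by $\xi_{i,t}$ at each time $t$ with $b_{i,t}=1$.
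\end{lemma}

\begin{proof}
Suppose that $F_t\ge0$ and $x_{i,t}\le\hat x_{i,t}+\kappa$ for all $i$, as is true for $t=0$. If $b_{i,t}=1$, Lemma~\ref{lem:shape} gives $x_{i,t}^+\le\hat y_{i,t}\le7\Gamma^3$. Hence $0\le r_{i,t}\le\hat y_{i,t}^+$, $\;\theta_t\ge0$, and $-r_{i,t}\le\xi_{i,t}\le\eta m=\kappa$. It follows that $y_{i,t}\ge x_{i,t}$ and
\[
\sum_iy_{i,t}^+=W-F_t+\theta_tR_t\le W .
\]
If $b_{i,t}=1$, then $y_{i,t}=\hat y_{i,t}+\xi_{i,t}$. Otherwise neither system orders commodity $i$. Thus $y_{i,t}\le\hat y_{i,t}+\kappa\le m$, and both hypotheses pass to $t+1$.
\end{proof}

The next lemma shows that a shift has second-order cost. Omit the index $i$, and let $g_u:=\varphi_u\circ T$. By~\eqref{eq:J}, the effect of a shift at time $t$ on $J^\lambda$ is
\[
\Delta_t(\xi):=\EE\sum_{t\le u<\tau}\alpha^u\big[g_u(\hat y_t+\xi-\mathbf S_u)-g_u(\hat y_t-\mathbf S_u)\big].
\]
This expression is defined even if the single shift is not a plan.

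\begin{lemma}\label{lem:quad}
Let $\xi$ be $\HH_t$-measurable, vanish outside $\{b_t=1,\ \hat y_t>0\}$, and satisfy $-\hat y_t^+\le\xi\le\kappa$. Then $\Delta_t(\xi)\le2\bar\lambda L\alpha^t\,\EE|\xi|$. Under Assumption (D),
\[
\Delta_t(\xi)\le26\,\Gamma^2L^2\alpha^t\,\EE\xi^2 .
\]
\end{lemma}

\begin{proof}
Primes denote right derivatives. The function $\varphi_u$ has Lipschitz constant at most $\bar\lambda+2\Gamma$, and $\varphi_u'$ has total variation at most $\bar\lambda+3\Gamma$. Composition with $T$ adds at most one kink. So $g_u$ is $2\bar\lambda$-Lipschitz, and $g_u'$ has total variation at most $5\bar\lambda$. By Lemma~\ref{lem:shape}(2), only the terms with $u<\rho$ contribute to $\Delta_t(\xi)$. The first bound now follows from~\eqref{eq:rho}.

Let $g$ be Lipschitz, and let $g'$ have a finite variation measure $\nu$. Then
\[
|g(z+a)-g(z)-ag'(z)|\le|a|\,\nu([z-|a|,z+|a|]).
\]
If $D$ has a density bounded by $\Gamma$, Fubini's theorem gives
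\begin{equation}\label{eq:taylor}
\EE\,|g(z+a-D)-g(z-D)-ag'(z-D)|\le2\Gamma\nu(\RR)a^2 .
\end{equation}
Expand each term of $\Delta_t(\xi)$ with $u<\rho$ to first order. For $u>t$, bound the indicator of $\{u<\min\{\tau,\rho\}\}$ in the remainder by the indicator of $\{\rho\ge u\}\in\HH_{u-1}$. Then apply~\eqref{eq:taylor} to $D_u$, conditionally on $Z$ and $\HH_{u-1}$. By~\eqref{eq:rho}, these remainders total at most $10\Gamma\bar\lambda L\alpha^t\EE\xi^2$ in absolute value.

For $u=t$ and $\xi\ne0$, both $\hat y_t$ and $\hat y_t+\xi$ are nonnegative, so the term $\lambda_ty^+$ is linear between them. Applying~\eqref{eq:taylor} to the expectation in $\varphi_t$ bounds this remainder by $6\Gamma^2\alpha^t\EE\xi^2$. Therefore
\begin{equation}\label{eq:exp}
\big|\Delta_t(\xi)-\alpha^t\EE[\xi A]\big|\le26\,\Gamma^2L^2\alpha^t\EE\xi^2,\qquad
A:=\EE\Big[\sum_{t\le u<\min\{\tau,\rho\}}\alpha^{u-t}g_u'(\hat y_t-\mathbf S_u)\,\Big|\,\HH_t\Big].
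\end{equation}
The variable $A$ is bounded and does not depend on $\xi$.

For $0<\varepsilon\le1$, let $\xi_\varepsilon:=-\varepsilon\,b_t\operatorname{sign}(A)\min\{\kappa,\hat y_t^+\}$. By Lemma~\ref{lem:shape}(3), the shift by $\xi_\varepsilon$ keeps the orders at $t$ and $\tau$ nonnegative. It also keeps all levels at most $m\le Y$. It is thus a plan, and optimality gives $\Delta_t(\xi_\varepsilon)\ge0$. Dividing~\eqref{eq:exp} by $\varepsilon$ and letting $\varepsilon\downarrow0$ shows that $A=0$ on $\{b_t=1,\ \hat y_t>0\}$. The second bound follows from~\eqref{eq:exp}.
\end{proof}

It remains to control the size of the corrections. Define the imbalance
\[
Q_t:=F_t-R_t\quad\text{if }\lambda_t>0,\qquad\qquad Q_t:=\min\{F_t-R_t,0\}\quad\text{if }\lambda_t=0,
\]
and let $E_t:=F_t-\theta_tR_t$ be the space left empty. By Definition~\ref{def:pol}, the total correction $(\theta_t-1)R_t$ lies between $0$ and $Q_t$, and
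\begin{equation}\label{eq:split}
\sum_i|\xi_{i,t}|+\one{\lambda_t>0}E_t=|\theta_t-1|R_t+\one{\lambda_t>0}E_t=|Q_t| .
\end{equation}

\begin{lemma}\label{lem:stab}
For all $t$, $\|Q_t\|\le2\mu_t\sqrt{mW}$. In addition, $\EE Q_0^2\le mF_0$.
\end{lemma}

\begin{proof}
Let $e_t:=\sum_i(\hat y_{i,t}^+-u_{i,t})$. Given $Z$, the local plans are independent, so
\[
\EE e_t^2\le m\,\EE\sum_iu_{i,t}\le mW.
\]
Let $\zeta_{i,t}:=y_{i,t}^+-\hat y_{i,t}^+$. We track the positive and negative discrepancies separately:
\[
P_t:=\sum_i\zeta_{i,t}^+,\qquad M_t:=\sum_i\zeta_{i,t}^- .
\]
Let $P_t^\circ$ and $M_t^\circ$ be the same sums over the commodities with $b_{i,t}=0$, and put
\[
B_t:=\max\{P_t^\circ,M_t^\circ\}+|e_t| .
\]
We claim that
\begin{equation}\label{eq:cancel}
\max\{P_t,M_t,|Q_t|\}\le B_t .
\end{equation}
The definitions give
\[
F_t-R_t=\Big(W-\sum_iu_{i,t}\Big)-e_t-P_t^\circ+M_t^\circ .
\]
The term in parentheses is nonnegative, and it vanishes if $\lambda_t>0$. For commodities with $b_{i,t}=1$ we have $\zeta_{i,t}=\xi_{i,t}$. These numbers have a common sign, and their sum lies between $0$ and $Q_t$. There are three cases.

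\emph{Case 1:} $Q_t<0$. Then $|Q_t|\le P_t^\circ-M_t^\circ+|e_t|$. Hence $P_t=P_t^\circ$ and $M_t\le M_t^\circ+|Q_t|\le P_t^\circ+|e_t|$.

\emph{Case 2:} $Q_t>0$. Then $\lambda_t>0$ and $Q_t\le M_t^\circ-P_t^\circ+|e_t|$. Hence $M_t=M_t^\circ$ and $P_t\le M_t^\circ+|e_t|$.

\emph{Case 3:} $Q_t=0$. Then $P_t=P_t^\circ$ and $M_t=M_t^\circ$.

This proves~\eqref{eq:cancel}. Now let $t\ge1$ and $\chi_i:=\one{D_{i,t}<m}$. If $b_{i,t}=0$, then
\[
\zeta_{i,t}=(y_{i,t-1}^+-D_{i,t})^+-(\hat y_{i,t-1}^+-D_{i,t})^+ .
\]
This number lies between $0$ and $\zeta_{i,t-1}$, and it vanishes if $\chi_i=0$. Given $Z$ and $\HH_{t-1}$, the variables $\chi_i$ are independent, with means $\bar\chi_i\le1-q$. Consequently,
\[
P_t^\circ\le(1-q)P_{t-1}+X_+,\qquad M_t^\circ\le(1-q)M_{t-1}+X_-,\qquad X_\pm:=\sum_i\zeta_{i,t-1}^\pm(\chi_i-\bar\chi_i),
\]
and
\[
\EE[X_+^2+X_-^2]\le\frac14\,\EE\sum_i\zeta_{i,t-1}^2\le\frac m4\,\EE\sum_i(y_{i,t-1}^++\hat y_{i,t-1}^+)\le mW .
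\]
Together with~\eqref{eq:cancel}, this yields
\[
\|B_t\|\le(1-q)\|B_{t-1}\|+2\sqrt{mW}.
\]
Since $B_0=|e_0|$ and $\sum_{j=0}^t(1-q)^j\le\mu_t$, the first claim follows.

Finally, $e_0$ is the conditionally centered sum of the variables $r_{i,0}=\hat y_{i,0}^+-x_{i,0}^+\in[0,m]$. Their conditional means total at most $F_0$. Hence $\EE Q_0^2\le\EE e_0^2\le mF_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility is proved in Lemma~\ref{lem:feas}. The policy pays a setup for commodity $i$ only if $b_{i,t}=1$. The shifts of one commodity act on disjoint time intervals, so their effects in~\eqref{eq:J} add. Since $\sum_iJ_i^\lambda(\sigma_i)=\lv+W\sum_t\alpha^t\EE\lambda_t$, subtracting the storage charges gives
\begin{equation}\label{eq:loss}
v^\pi-\lv\le\sum_{t<N}\Big(\sum_i\Delta_{i,t}(\xi_{i,t})+\alpha^t\EE[\lambda_tE_t]\Big).
\end{equation}
By Lemma~\ref{lem:feas}, each $\xi_{i,t}$ satisfies the hypotheses of Lemma~\ref{lem:quad}. The first bound of that lemma and~\eqref{eq:split} show that the $t$th term is at most $2\bar\lambda L\alpha^t\EE|Q_t|$. Lemma~\ref{lem:stab} now gives~\eqref{eq:sqrt}.

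Let Assumption (D) hold. Put $\omega_t:=\min\{1,|Q_t|/F_t\}$, with $\omega_t:=1$ if $F_t=0$. If $\theta_t<1$, then $1-\theta_t=|Q_t|/R_t\le\omega_t$. If $\theta_t>1$, then $1-1/\theta_t\le1-R_t/F_t=\omega_t$ and $\theta_t\le2$. In all cases $|\theta_t-1|\le2\omega_t$, so
\[
\sum_i\xi_{i,t}^2\le m(\theta_t-1)^2R_t\le2m|Q_t|\omega_t .
\]
If $\lambda_tE_t>0$, then $F_t>(1+\eta)R_t$, and so $\omega_t\ge\eta/2$. Therefore $\lambda_tE_t\le(2\bar\lambda/\eta)|Q_t|\omega_t$. By the second bound of Lemma~\ref{lem:quad}, the $t$th term of~\eqref{eq:loss} is at most
\begin{equation}\label{eq:term}
\big(52\,m\Gamma^2L^2+2\bar\lambda/\eta\big)\alpha^t\,\EE[|Q_t|\omega_t]\le56\,m\Gamma^3L^2\alpha^t\,\EE[|Q_t|\omega_t].
\end{equation}

For $t=0$, the number $F_0$ is deterministic, and Lemma~\ref{lem:stab} gives $\EE[|Q_0|\omega_0]\le m$. For $t\ge1$, demand frees a fixed fraction of the space on average. Indeed,
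\[
F_t=W-\sum_iy_{i,t-1}^++\sum_i\min\{y_{i,t-1}^+,D_{i,t}\}.
\]
For $0\le y\le m$ we have $\min\{y,D\}\ge y\one{D\ge1/\Gamma}/(\Gamma m)$. Hence $\bar F_t:=\EE[F_t\mid Z,\HH_{t-1}]\ge W/(\Gamma^2m)$. Conditional independence gives $\|F_t-\bar F_t\|^2\le mW$. Since $\omega_t\bar F_t\le|Q_t|+|F_t-\bar F_t|$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:stab} yield
\[
\EE[|Q_t|\omega_t]\le\frac{\Gamma^2m}{W}\,\|Q_t\|\big(\|Q_t\|+\sqrt{mW}\big)\le6\,\Gamma^2m^2\mu_t^2 .
\]
Substitution into~\eqref{eq:term} proves~\eqref{eq:main}, because $336\,\Gamma^5m^3L^2\le C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The additive bounds follow from $\sum_t\alpha^t(t+1)^2\le2/(1-\alpha)^3$ and $\mu_t\le1/q$. If $D$ has a density bounded by $\Gamma$, then $\EE|y-D|\ge1/(4\Gamma)$ for each $y$. Hence $v\ge n(4\Gamma^2)^{-1}\sum_{t<N}\alpha^t$, which gives the relative bound.
\end{proof}

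\section{Proof of Theorem~\ref{thm:lower}}\label{sec:ex}

The theorem follows from two examples. In both, $\alpha=1$, the environment is constant, sales are lost, and $c_i=0$. There are two groups of $k$ commodities, and $k$ is large.

\begin{example}[Statements 1 and 2]
Let $N=2$ and $W=k$, and let all demands be exponential with mean $1$. The first group has $x_0=1$, $K=2$, and $h(x)=|x|$. The second has $x_0=0$, $K=1$, and $h(x)=x^++9x^-$. Assumptions (B) and (D) hold with $\Gamma=9$, and $q>0$ can be chosen independently of $k$.

Storage is full at time $0$, so nothing can be ordered then, even in the relaxed problem. At time $1$, an order in the first group costs $2$ and saves at most $1$ in expectation, so such orders may be excluded. The free space $F$ at time $1$ is a sum of $k$ independent copies of $\min\{1,D\}$. Its mean is $kw$, where $w:=1-e^{-1}$.

Up to a constant, the cost is $\EE\sum_if(y_i)$, where the sum is over the second group and
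\[
f(y):=\one{y>0}+y-1+10e^{-y}.
\]
Let $\lambda:=10e^{-w}-1>0$ and $\psi(y):=f(y)-f(w)+\lambda(y-w)$. Then
\begin{equation}\label{eq:ex1}
\EE\sum_if(y_i)=kf(w)+\EE\sum_i\psi(y_i)+\lambda\Big(kw-\EE\sum_iy_i\Big).
\end{equation}
We have $\psi(w)=\psi'(w)=0$, $\;\psi''(y)=10e^{-y}$ for $y>0$, and $\psi(0)=9-10e^{-w}(1+w)>0$. Hence $\psi(y)\ge\delta_0((w-y)^+)^2$ on $[0,+\infty)$ for some $\delta_0>0$. The last term of~\eqref{eq:ex1} is nonnegative in both problems. So the relaxed minimum is $kf(w)$, attained at $y_i=w$.

In the original problem, $\sum_i(w-y_i)^+\ge(kw-F)^+$. Therefore
\[
v-\lv\ge\delta_0\,\EE\big[((kw-F)^+)^2\big]/k .
\]
By the central limit theorem, this is bounded away from zero, which proves Statement 1. Equality~\eqref{eq:ex1} also shows that a policy with all $y_i\le w$ exceeds $\lv$ by at least $\lambda\EE(kw-F)^+$, which has order $\sqrt k$. Thus the enlargement of requests in Definition~\ref{def:pol} is essential.

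For Statement 2, let the last demand of each commodity in the second group equal $w$ with probability $1/2$ and be exponential otherwise. Then~\eqref{eq:ex1} holds for the new cost function, with $\lambda/2$ in place of $\lambda$ and with
\[
\tfrac12\big[\psi(y)+h(y-w)-\one{y=0}\big]\ge(w-y)^+
\]
in place of $\psi(y)$. The same argument gives $v-\lv\ge\EE(kw-F)^+$, which has order $\sqrt k$.
\end{example}

In the second example, space is reassigned exactly every two periods, so corrections accumulate.

\begin{example}[Statement 3]
Let $W=13k/2$, $x_0=0$, and $K=100$. A \emph{cycle} of a commodity consists of two consecutive periods. Cycles start at even times in one group and at odd times in the other. In the first period of a cycle, the demand $D$ is uniform on $[1,2]$ and $h(x)=x^++1000x^-$. In all other periods, the demand is uniform on $[5,6]$, and $h(x)=1000x$ for $x\ge0$, $\;h(x)=x^2-x$ on $[-6,0]$, and $h$ has slope $-13$ below $-6$. Assumptions (B) and (D) hold with $\Gamma=1000$.

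Fix a policy, and put the price $3$ on storage. The \emph{charge} of a cycle is its cost, including storage, plus $100$ if it starts with stock at least $1$, minus $100$ if it ends with stock at least $1$. These adjustments telescope. Let $y$ be the post-order level in the first period, and let $a$ be the amount ordered in the second. Put
\[
\gamma:=134+\tfrac16,\qquad\xi:=(y-4)\one{y\in[2,6]},\qquad\beta:=a+(1+y)\one{y\notin[2,6]} .
\]
We claim that
\begin{equation}\label{eq:charge}
\EE[\text{charge}]\ge\gamma+\EE[\xi^2+\beta/5].
\end{equation}
The subtracted $100$ is covered by the holding cost of the second period. If $y\ge1$, then $100$ is charged at the start, either as a setup or as an adjustment. The amount $a$ contributes $3a$ in storage charges. We set this contribution aside and condition on the information at the start of the cycle.

\emph{Case 1:} $y<1$. The expected shortage cost of the first period is at least $500$.

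\emph{Case 2:} $y>6$. The initial $100$, the first holding cost, and the storage charges have mean $94+7y\ge\gamma+(1+y)/5$.

\emph{Case 3:} $1\le y\le6$. Let $z:=(y-D)^+\le5$. Without an order, the expected value of $h$ in the second period is $(\frac{11}2-z)^2+(\frac{11}2-z)+\frac1{12}<36$, whereas an order costs $100$. So the expected charge is at least
\[
135+\tfrac56+3y+\EE[z^2-8z].
\]
For $y\ge2$ this equals $\gamma+(y-4)^2$. For $y<2$ we have $\EE z\le1/2$, and it is at least $\gamma+2/3$. This proves~\eqref{eq:charge}.

For $0\le t\le N-2$, let $X_t$ and $\beta_t$ be the sums of $\xi$ and $\beta$ over the $k$ cycles that start at $t$. Let $E_t$ be the empty space, let
\[
\ell_t:=\EE[X_t^2/k+\beta_t/5+3E_t],
\]
and let $\bar\ell$ be the average of $\ell_0,\dots,\ell_{N-2}$. Summing~\eqref{eq:charge} and removing the storage charges shows that the policy costs at least
\[
N(k\gamma-3W)+(N-1)\bar\ell-O(k),
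\]
with an absolute implied constant. Ordering up to $4$ at the start of each cycle is feasible in the relaxed problem and costs $N(k\gamma-3W)+O(k)$. Since $N\ge W$, it suffices to bound $\bar\ell$ below by a positive multiple of $k^{1/3}$.

Let $\varepsilon_t$ be the sum of $D-3/2$ over the cycles that start at $t-1$. Counting the space used at time $t$ gives
\[
|\varepsilon_t-X_t-X_{t-1}|\le E_t+4\beta_t+4\beta_{t-1},\qquad1\le t\le N-2 .
\]
Let $j:=\lceil k^{1/3}\rceil$ and $0\le s\le N-2-j$. The variable $\Sigma:=\sum_{t=s+1}^{s+j}(-1)^t\varepsilon_t$ is a sum of $kj$ independent uniform variables on $[-\frac12,\frac12]$. Thus $\EE\Sigma^2=kj/12$ and $\EE\Sigma^4\le3(\EE\Sigma^2)^2$, and H\"older's inequality gives $\EE|\Sigma|\ge\sqrt{kj}/6$. In the alternating sum, the terms $X_t$ telescope. Hence
\[
\sqrt{kj}/6\le\sqrt{k\ell_s}+\sqrt{k\ell_{s+j}}+40\sum_{t=s}^{s+j}\ell_t .
\]
There are at least $(N-1)/2$ admissible values of $s$. Averaging over them gives
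\[
\sqrt{kj}/6\le2\sqrt{2k\bar\ell}+80(j+1)\bar\ell .
\]
So $\bar\ell$ is at least an absolute positive constant times $\min\{j,\sqrt{k/j}\}$, which has order $k^{1/3}$. This proves Statement 3.
\end{example}

\end{document}
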